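\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{Val}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\RA}{\mathrm{Reg}^{\mathrm{menu}}_{\mathrm{AR}}}
\newcommand{\RM}{\mathrm{Reg}^{\mathrm{menu}}_{\mathrm{MON}}}
\newcommand{\RS}{\mathrm{Reg}^{\mathrm{single}}_{\mathrm{MON}}}

\title{Regret-Minimizing Persuasion When Receiver Asks the Question}
\author{Claude}
\date{Autonomous unpublished manuscript}

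\begin{document}
\maketitle

\begin{abstract}
Sender knows the prior over finitely many states, but not Receiver's utility. Her regret is what she loses relative to knowing it. Babichenko, Talgam-Cohen, Xu and Zabarnyi showed that, already with two actions, the regret of every signaling scheme tends to the trivial value $1$ as the number of states grows. We show that this impossibility disappears if Sender may offer a \emph{menu} of schemes, with no payments and no verification. With two actions the minimax regret is exactly $1/2$, for every prior on two or more states. It is attained by answering one fifty-fifty question of Receiver's choice. For any finite number of actions and any state-independent Sender's utility, we give an explicit regret bound that holds for all priors, and prove that no menu improves on it in the limit of many states. The bound is below $1$ exactly when Sender has a unique worst action. It equals $e^{-1/d}$ when she wants Receiver to adopt any one of $d\ge2$ offers.

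We then consider two actions, utilities that are monotonic in $k$ attributes, and priors that are positively correlated in the sense of association. A menu guarantees regret $1/e$ for every $k$, which is optimal whenever the top state has probability at most $1/e$. With a single scheme, the minimax regret under the worst such prior is $1-e^{-\Theta(k)}$. This confirms a conjecture of Babichenko et al.\ for associated priors, and shows that the exponential dependence on $k$ in their bound is unavoidable.
\end{abstract}

\section{Introduction}

\paragraph{Bayesian persuasion and Receiver's utility.}
In the model of Kamenica and Gentzkow~\cite{KG}, Sender commits to a signaling scheme about an unknown state, and Receiver acts after seeing the signal. A seller designs a product test for a buyer, or a firm designs a trial for a regulator. The optimal scheme is finely tuned to Receiver's utility, which the seller or the firm seldom knows.

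\paragraph{The robust approach.}
Babichenko, Talgam-Cohen, Xu and Zabarnyi~\cite{BTXZ} measure the cost of this ignorance by worst-case additive regret. Their Receiver adopts or rejects, and Sender maximizes the probability of adoption. For $n$ states and arbitrary utilities they prove that the regret is at least $1-2/\sqrt n$. If Sender knows how Receiver ranks the states, it is at most $1/e$. If she only knows that his utility increases in each of $k$ independent attributes, it is at most $1-2^{-k}$, and they conjecture a similar bound for positively correlated attributes. They leave more than two actions for future work.

The lesson is that Sender needs information about Receiver before she can persuade him. Receiver has this information, but he is strategic, and his preferences have as many dimensions as there are states. Can Sender get what she needs from him?

\paragraph{Letting Receiver choose.}
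The general way to try is to offer a menu of schemes and let Receiver pick one~\cite{KMZL,CMG}. There are two reasons for pessimism. In the standard two-action models with a privately informed Receiver, menus are worth no more than a single scheme~\cite{KMZL,GS}. Moreover, Receiver can deviate twice: he can pick a scheme meant for someone else, and then disobey it. Nevertheless, we show that a very simple menu can take the place of prior knowledge of Receiver, and we determine the optimal guarantee.

\subsection{Our Results}

\paragraph{Settings of interest.}
There are $n\ge2$ states with a known full-support prior. Receiver has actions $0,1,\dots,d$, worth $0=v_0\le v_1\le\dots\le v_d=1$ to Sender in every state. Ties are broken in Sender's favor. The benchmark is that of~\cite{BTXZ}: the optimum of a Sender who knows Receiver's utility.

\paragraph{Results for arbitrary utilities.}
With two actions, the minimax regret of menus is exactly $1/2$ for every $n$ and every prior (Theorem~\ref{thm:binary}). Sender lets Receiver name a possibly randomized event of probability $1/2$, and tells him whether it occurred.

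Our main result, Theorem~\ref{thm:main}, treats any number of actions. The minimax regret is at most
\[
R(v)=\max\{\rho(v),\,1-v_1/2\},
\]
where $\rho(v)$ solves the one-dimensional equation~\eqref{eq:rho}. It converges to $R(v)$ as $n\to\infty$, uniformly over priors. The menu that guarantees $R(v)$ evaluates just one yes/no question about the state, however many actions there are. Receiver chooses the content of the question, and Sender chooses the probability of a yes.

\paragraph{Results for monotonic utilities.}
Suppose that Receiver's gains over action $0$ are monotonic in a known partial order, and that the prior is associated. Independent and affiliated attributes are examples. Then a menu guarantees regret $\rho(v)$ (Theorem~\ref{thm:mon}). For two actions $\rho(v)=1/e$, and this is optimal if some maximal state has probability at most $1/e$. So the guarantee that~\cite{BTXZ} obtain for one attribute extends to any number of attributes.

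\paragraph{Further results.}
Finally, we return to the two-action, single-scheme model of~\cite{BTXZ}. For every associated prior on $k$ attributes, one scheme guarantees regret at most $1-\frac12e^{-4k}$ against monotonic utilities. This proves their conjecture, with positive correlation read as association. On the other hand, for $k$ independent fair bits every scheme has regret at least $1-3e^{-k/222}$ (Theorem~\ref{thm:single}). The table summarizes the two-action case under the worst prior in each class.

\begin{center}
\begin{tabular}{lll}
\hline
Sender's knowledge & Single scheme & Menu\\
\hline
None & tends to $1$ with $n$~\cite{BTXZ} & $1/2$\\
Monotonic in $k$ associated attributes & $1-e^{-\Theta(k)}$ & $1/e$\\
Complete ranking of the states & $1/e$~\cite{BTXZ} & $1/e$\\
\hline
\end{tabular}
\end{center}

\subsection{Techniques and Organization}

Section~\ref{sec:setting} describes a menu by the convex set of outcomes that Receiver can reach with it. Section~\ref{sec:menus} states the results on menus. Their upper bounds allow double deviations, but arrange that such deviations are good for Sender. The main lower bound must cover every menu. It uses convexity to find a scale at which a menu cannot separate several rare events from their union. Section~\ref{sec:single} treats single schemes, where the lower bound rests on a relative entropy inequality for posteriors on the cube. Section~\ref{sec:future} lists open problems. Longer proofs are outlined in the text and given in full in the appendices.

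\subsection{Additional Related Work}

Kolotilin et al.~\cite{KMZL} show that menus and single schemes are equivalent for two actions and linear utilities. Guo and Shmaya~\cite{GS} also find no gain from screening, under monotonicity assumptions. Candogan and Strack~\cite{CS} show that screening can help with more actions. Castiglioni, Marchesi and Gatti~\cite{CMG} compute optimal menus for a known distribution over finitely many types, and Bernasconi et al.~\cite{BCC} learn such menus online. We use the same instrument, with no distribution and no finite list of types. Double deviations are also central to the sale of information~\cite{BBS}.

Fixing a frequency and letting an agent decide where to spend it is the idea behind quota mechanisms~\cite{JS,Frankel}. Bergemann, Gan and Li~\cite{BGL} apply it to a regret-minimizing \emph{Receiver} who can commit to his actions. In our problem a quota can constrain only the signal, and Receiver acts freely. Our distribution of question sizes generalizes the random threshold of~\cite{BTXZ}. A density of the same form appears in regret-minimizing pricing~\cite{BS}.

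Other robust models concern Receiver's beliefs or outside information~\cite{DP,Kosterina}, or small uncertainty about his utility~\cite{GHS}. Jia, Wang and Xu~\cite{JWX} study independent attributes that must be signaled separately, when Receiver compares their sum with a possibly unknown cutoff. In Section~\ref{sec:single} signals are unrestricted, and the way Receiver aggregates the attributes is unknown.

\section{Our Setting}\label{sec:setting}

\paragraph{States, actions and utilities.}
The state space $\Omega$ has $n\ge2$ elements, and the prior $\mu$ has full support. We write $\E$ for expectation over the state, and $\EE$ for expectation over other randomness. The actions are $A=\{0,\dots,d\}$ with $d\ge1$. Sender's utilities are $0=v_0\le v_1\le\dots\le v_d=1$; every nonconstant state-independent utility can be normalized in this way. Receiver's utility, or \emph{type}, is $u=(u_a)_{a\in A}$ with $u_a:\Omega\to\mathbb R$, normalized so that $u_0=0$. When $d=1$ we call action $1$ \emph{adoption}.

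\paragraph{Outcomes.}
A \emph{signaling scheme} maps each state to a distribution over signals. Together with Receiver's response it induces an \emph{outcome} $x=(x_a)_{a\in A}$, where $x_a(\omega)$ is the probability of action $a$ in state $\omega$. Receiver and Sender get, respectively,
\[
U(x)=\sum_a\E[u_ax_a]\qquad\text{and}\qquad V(x)=\sum_av_a\E x_a .
\]
An outcome is \emph{obedient} if $\E[(u_a-u_b)x_a]\ge0$ for all $a,b$. A Sender who knows $u$ obtains $\opt(u)$, the maximum of $V$ over obedient outcomes~\cite{KG}.

\subsection{Questions and Menus}

A \emph{question} is a function $z:\Omega\to[0,1]$, and its \emph{size} is $\E z$. Its answer in state $\omega$ is yes with probability $z(\omega)$. The \emph{top question} of size $y$ for $f:\Omega\to\mathbb R$ is $\one_{f>\theta}+\lambda\one_{f=\theta}$, with $\theta$ and $\lambda\in[0,1]$ chosen to give size $y$. These are the threshold schemes of~\cite{RSV,BTXZ}.

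\begin{fact}\label{fact:top}
If a question $z'$ of size $y'>0$ has $\E[fz']\ge0$, then for every $y\le y'$ the top question $z$ of size $y$ for $f$ has $\E[fz]\ge0$.
\end{fact}

Indeed, $z$ maximizes $\E[fz]$ among questions of size $y$, and $(y/y')z'$ is one of them.

\begin{definition}
A \emph{menu} $M$ is a nonempty set of signaling schemes. Let $X(M)$ be the closed convex hull of the outcomes that Receiver can induce by picking a scheme in $M$ and any response to its signals. Receiver chooses $x\in X(M)$ to maximize $U$, and breaks ties by maximizing $V$. Sender's resulting utility is $\val(M,u)$.
\end{definition}

The closure only ensures that a best choice exists. In the menus we construct, an actual scheme attains the stated guarantee. A singleton menu is the usual persuasion model. Menus also cover multi-round dialogues to which Sender commits, because each strategy of Receiver in a dialogue defines a scheme whose signal is the transcript.

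Receiver can compose his response with any map from $A$ to $A$. Hence $X(M)$ is closed under relabeling and merging actions, and the chosen outcome is obedient. Define
\[
Z=\{x_1:x\in X(M)\},\qquad h(f)=\max_{z\in Z}\E[fz].
\]

\begin{observation}\label{obs:h}
For every menu:
\begin{enumerate}
\item If $x\in X(M)$ and $B\subseteq A$, then $\sum_{a\in B}x_a\in Z$. If $z\in Z$, then $(1-z,z,0,\dots,0)\in X(M)$.
\item The function $h$ is convex, $0\le h(f)\le\E f^+$, and $h(-f)=h(f)-\E f$.
\item If $\psi(t)=h(f-t)$ is differentiable at $t$, then every $z\in Z$ attaining $h(f-t)$ has size $-\psi'(t)$.
\end{enumerate}
\end{observation}

The first item follows by relabeling. It shows that $Z$ contains $0$ and is closed under $z\mapsto1-z$, which gives the second. For the third, $s\mapsto\E[(f-s)z]$ is a supporting line of $\psi$ at $t$.

\subsection{Robust Approach}

\paragraph{Regret definition.}
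The \emph{regret} of $M$ on a class of types is $\sup_u\{\opt(u)-\val(M,u)\}$. We write $\RA$ for its infimum over all menus when all types are allowed.

\paragraph{Monotonicity and positive correlation.}
If $\Omega$ is partially ordered, a type is \emph{monotonic} if every $u_a$ is nondecreasing. On this class, $\RM$ is the infimum of the regret over all menus, and $\RS$ is the infimum over single schemes. A state space with \emph{$k$ attributes} is a product of $k$ finite chains, ordered coordinatewise.

The prior is \emph{associated} if $\E[fg]\ge\E f\,\E g$ for all nondecreasing $f,g$. We use three standard facts~\cite{EPW}. Every distribution on a chain is associated. Independent associated vectors are jointly associated. Nondecreasing functions of an associated vector form an associated vector. In particular, product priors are associated. So are affiliated priors~\cite{FKG}.

\section{Regret Minimization with Menus}\label{sec:menus}

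\subsection{Arbitrary Utilities}

We begin with two actions, where the optimal menu is easy to describe.

\begin{theorem}\label{thm:binary}
For $d=1$, every $n\ge2$ and every prior, $\RA=\frac12$. The menu of all questions of size $\frac12$ is optimal.
\end{theorem}

\begin{proof}
In this menu Receiver can never adopt, always adopt, or adopt on one of the two answers. The complement of a question of size $\frac12$ has size $\frac12$ too. So the best option of the last kind is to ask the top question for $u_1$ and adopt on yes. If $\opt(u)\ge\frac12$, this is at least as good as never adopting, by Fact~\ref{fact:top}, and therefore $\val\ge\frac12$. If $\opt(u)<\frac12$, Sender cannot lose more than $\frac12$. The lower bound is the case $d=1$ of the next proposition.
\end{proof}

\begin{proposition}\label{pro:reverse}
For every $v$, every $n\ge2$ and every prior, $\RA\ge1-v_1/2$.
\end{proposition}

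\begin{proof}
Fix a menu and a nonconstant $w:\Omega\to\mathbb R$ with $\E w=0$. For a sign $\sigma$ and $t>0$ let $u_1=\sigma w-t$. If $d\ge2$, let $u_d=u_1/2$, and let $u_a=-1$ for $1<a<d$.

Take a state $\omega$ with $\sigma w(\omega)<0$. For small $t$, an informed Sender can reveal a mass $t/(t+|w(\omega)|)$ of this state and pool everything else. On the pool $u_1$ has mean zero, so Receiver takes action $d$. Hence $\opt(u)\to1$ as $t\downarrow0$.

Let $t$ be a point of differentiability of the convex function $\psi_\sigma(t)=h(\sigma w-t)$. We claim that $\val=-v_1\psi_\sigma'(t)$. For $d=1$ this is Observation~\ref{obs:h}. For $d\ge2$,
\[
U(x)=\tfrac12\E[u_1x_1]+\tfrac12\E[u_1(x_1+x_d)]-\sum_{1<a<d}\E x_a\le h(u_1),
\]
and Receiver can attain $h(u_1)$. So in his chosen outcome the intermediate actions are unused, and both $x_1$ and $x_1+x_d$ attain $h(u_1)$. Both then have size $-\psi'_\sigma(t)$. Thus $x_d=0$, and the claim follows.

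Observation~\ref{obs:h} gives $\psi_-(t)=\psi_+(-t)-t$. By convexity,
\[
-\psi_+'(0+)-\psi_-'(0+)=1-\bigl(\psi_+'(0+)-\psi_+'(0-)\bigr)\le1 .
\]
Choose $\sigma$ with $-\psi_\sigma'(0+)\le\frac12$, and let $t\downarrow0$ through points of differentiability.
\end{proof}

\begin{remark}\label{rem:dependent}
The upper bound of Theorem~\ref{thm:binary} extends to a Sender who gains $c(\omega)$, of either sign, from adoption. She offers all questions with $\E[cz]=\E c/2$, a set closed under complement. Her regret is then at most $\E|c|/2$, which is half the range of her payoff.

To see this, note that every adoption rule pays her within $\E|c|/2$ of $\E c/2$. If adopting on some offered question is optimal for Receiver, she gets at least $\E c/2$. Otherwise he chooses a constant rule $z_0\in\{0,1\}$. The convex set $\{z:\E[u_1z]\ge\E[u_1z_0]\}$ contains $z_0$ and every obedient rule, but no offered question. So Sender's payoffs on this set all lie on one side of $\E c/2$.
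\end{remark}

We turn to any number of actions. For $y\ge0$ let
\[
W(y)=\max\Bigl\{\sum_{a=1}^dv_am_a:\ 0\le m_a\le y,\ \sum_{a=1}^dm_a\le1\Bigr\}.
\]
This is the most Sender can get if no action other than $0$ has probability above $y$. The function $W$ is continuous, piecewise linear and nondecreasing, and $\min\{y,1\}\le W(y)\le\min\{dy,1\}$. Therefore
\[
\Gamma(r)=\int_0^\infty\bigl(W(1/t)-r\bigr)^+\,dt
\]
decreases continuously and strictly from $\infty$ to $0$ on $(0,1]$. Define $\rho(v)\in(0,1]$ and $R(v)$ by
\begin{equation}\label{eq:rho}
\Gamma(\rho(v))=v_1,\qquad R(v)=\max\{\rho(v),\,1-v_1/2\}.
\end{equation}

\begin{theorem}\label{thm:main}
Fix $d$ and $v$.
\begin{enumerate}
\item For every $n\ge2$ and every prior, some menu has regret at most $R(v)$ on the class of all types.
\item For every $\delta>0$ there is $n_0$ such that $\RA\ge R(v)-\delta$ for every prior on $n\ge n_0$ states.
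\end{enumerate}
\end{theorem}

Since $R(v)<1$ if and only if $v_1>0$, the regret stays bounded away from $1$ exactly when Sender has a unique worst action. Two examples show that each term of $R(v)$ matters.
\begin{itemize}
\item Let $v=(0,1,\dots,1)$, as for a seller of $d$ equally profitable products. Then $\Gamma(r)=d\ln(1/r)$ and $\rho(v)=e^{-1/d}$. So $R(v)=e^{-1/d}$ for $d\ge2$.
\item Let $v=(0,v_1,1)$ with $v_1\le\frac12$. Then $W(\frac12)\le1-v_1/2$, so $\Gamma(1-v_1/2)\le v_1$ and $R(v)=1-v_1/2$. By Proposition~\ref{pro:reverse}, this is the exact minimax regret for every prior.
\end{itemize}

The upper bound uses the following menu.

\begin{definition}\label{def:menu}
Let $Y$ be a random variable in $[0,1]$. In the \emph{random-size menu}, Receiver submits a measurable family $(z_y)_{y\in[0,1]}$, where $z_y$ is a question of size $y$. Sender privately draws $Y$, independently of the state, and evaluates $z_Y$. If the answer is yes, she announces $Y$. Otherwise she stays silent.
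\end{definition}

\begin{proof}[Proof idea of Theorem~\ref{thm:main}]
Suppose first that Receiver takes action $0$ after silence. If the informed Sender induces some action $a\ge1$ with probability $y^*$, then he has a worthwhile question of every size up to $y^*$. Sender therefore earns at least $v_1\EE[Y\one_{Y\le y^*}]$. We choose the law of $Y$ to make this $(W(y^*)-R(v))^+$. Receiver might instead reverse his questions, so that silence becomes good news. But all negative answers are pooled into one signal of probability at least $\frac12$, so acting on it gives Sender at least $v_1/2$.

For the lower bound, each action $a\ge1$ is made attractive by its own rare random event. An informed Sender exploits all $d$ events. We give action $1$ very high stakes and a slight interest in the events of the other actions. At a suitable scale, any menu that would let Receiver use those actions also lets him redirect their events to action $1$, which he prefers to do. Only action $1$ is then left, and an envelope argument bounds its probability. See Appendices~\ref{ap:upper} and~\ref{ap:lower}.
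\end{proof}

\subsection{Monotonic Utilities}

The term $1-v_1/2$ comes from two Receivers with opposite rankings. Monotonicity and positive correlation remove it.

\begin{theorem}\label{thm:mon}
Let $\Omega$ be partially ordered and let $\mu$ be associated.
\begin{enumerate}
\item For every $v$, $\RM\le\rho(v)$.
\item If $d=1$ and some maximal state has probability at most $1/e$, then $\RM=1/e$.
\item For every $v$ and $\delta>0$ there are $k_0$ and $\epsilon_0>0$ such that $\RM\ge\rho(v)-\delta$ for every product prior on $k\ge k_0$ attributes whose top levels each have probability at most $\epsilon_0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea of Theorem~\ref{thm:mon}]
Sender uses the random-size menu, but admits only nondecreasing questions. By association, silence is bad news for every monotonic type. If Receiver is willing to act after silence, he is willing to act after every signal. So silence no longer needs to have probability $\frac12$. See Appendix~\ref{ap:mon}.
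\end{proof}

\section{Multidimensional Monotonic Utilities without Menus}\label{sec:single}

With one attribute and two actions, the guarantee $1/e$ needs no menu~\cite{BTXZ}. With many attributes, the guarantee of a single scheme is independent of the numbers of levels, but it deteriorates exponentially in the number of attributes.

\begin{theorem}\label{thm:single}
Let $d=1$.
\begin{enumerate}
\item For every associated prior on $k$ attributes, $\RS\le1-\frac12e^{-4k}$.
\item For the uniform prior on $\{0,1\}^k$, $\RS\ge1-3e^{-k/222}$.
\end{enumerate}
\end{theorem}

We have not optimized the constants. For the prior in the second item and $k\ge2$, Theorem~\ref{thm:mon} gives $\RM=1/e$.

\begin{proof}[Proof idea of Theorem~\ref{thm:single}]
For the first item, Sender mixes full revelation with one pooled set. The set leaves out states with little mass below them, since these may be catastrophic for Receiver. It also leaves out states with much mass above them, since full revelation already works if one of these is good.

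For the second item, Receiver values one random conjunction of attributes, and insists on many random disjunctions. This adapts the good and bad states of~\cite{BTXZ} to monotonic utilities on the cube. A posterior that serves many conjunctions must be spread out. We prove that its support then violates many disjunctions. See Appendix~\ref{ap:single}.
\end{proof}

\section{Conclusions and Future Work}\label{sec:future}

A Sender who knows nothing about Receiver can still persuade him, provided that she has a unique worst action and lets him choose what is tested. She needs to control only how often the test is passed. In the worst case over priors, no more elaborate dialogue does better.

Several problems remain. A question can take a number of bits linear in $n$ to describe, and we do not know the best regret with less communication. When $\rho(v)>1-v_1/2$, our lower bound is asymptotic, and the value for small $n$ is open. State-dependent Sender's utilities are covered only for two actions, by Remark~\ref{rem:dependent}. The exact exponent in Theorem~\ref{thm:single} is also unknown.

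\appendix

\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{ap:upper}

If $v_1=0$, then $R(v)=1$ and there is nothing to prove. Assume $v_1>0$, and let $\rho(v)\le r<1$. We specialize to $r=R(v)$ only in the last step.

\paragraph{The law of $Y$.}
Let $\Phi(y)=(W(y)-r)^+/v_1$. This function is continuous, piecewise linear and nondecreasing. It vanishes near $0$ and is constant on $[1,\infty)$. Integration by parts and the substitution $t=1/y$ give
\[
\int_0^1\frac{\Phi'(y)}{y}\,dy=\int_0^\infty\frac{\Phi(y)}{y^2}\,dy=\frac{\Gamma(r)}{v_1}\le1 .
\]
Let $Y$ have density $\Phi'(y)/y$ on $(0,1]$, with the remaining mass at $0$. Then
\begin{equation}\label{eq:Y}
v_1\EE[Y\one_{Y\le y}]=(W(y)-r)^+,\qquad v_1\EE Y=1-r .
\end{equation}
Whatever Receiver submits, silence has probability $1-\EE Y>0$.

\paragraph{Receiver's problem.}
Fix $u$. A \emph{plan} consists of the questions $z_y$, an action $\alpha(y)$ taken when $y$ is announced, and an action $b$ taken after silence. Its value to Receiver is
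\begin{equation}\label{eq:plan}
\E u_b+\EE_Y\,\E\bigl[(u_{\alpha(Y)}-u_b)z_Y\bigr].
\end{equation}
For fixed $b$ this can be maximized separately for each $y$. Doing so amounts to finitely many linear programs with parameter $y$, whose optimal solutions can be chosen piecewise linear in $y$. So an optimal plan exists. Since $U$ is linear, its outcome maximizes $U$ on all of $X(M)$. As ties favor Sender, it suffices to find one optimal plan with $V\ge\opt(u)-r$. Start from any optimal plan.

\paragraph{The case $b=0$.}
Let $x^*$ be an obedient outcome attaining $\opt(u)$. Let $a^*\ge1$ attain $y^*=\max_{a\ge1}\E x_a^*$. Then $\opt(u)\le W(y^*)$, and obedience gives $\E[u_{a^*}x^*_{a^*}]\ge0$.

For each $y\in(0,y^*]$ with $\alpha(y)=0$, replace $z_y$ by the top question of size $y$ for $u_{a^*}$, and set $\alpha(y)=a^*$. The integrand in~\eqref{eq:plan} was zero at this $y$, and by Fact~\ref{fact:top} it is now nonnegative. So the plan remains optimal. By~\eqref{eq:Y},
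\[
V\ge v_1\EE[Y\one_{Y\le y^*}]\ge W(y^*)-r\ge\opt(u)-r .
\]

\paragraph{The case $b\ne0$.}
Now take $r=R(v)$, so that $v_1\ge2(1-r)$. Silence alone gives
\[
V\ge v_1(1-\EE Y)=v_1-(1-r)\ge1-r\ge\opt(u)-r .
\]
This completes the proof. \qed

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{ap:lower}

Call nonempty events $G_1,\dots,G_N\subseteq\Omega$ an \emph{$\epsilon$-rare family} if
\[
\mu\Bigl(\bigcup_iG_i\Bigr)\le\epsilon
\qquad\text{and}\qquad
\mu\Bigl(G_i\cap\bigcup_{j\ne i}G_j\Bigr)\le\epsilon\,\mu(G_i)\quad\text{for all }i .
\]

\begin{lemma}\label{lem:rare}
For every $v$ and $\delta>0$ there are $N$ and $\epsilon\in(0,1)$ with the following property. If $\Omega$ contains an $\epsilon$-rare family $G_1,\dots,G_N$, then for every menu $M$ some type $u$ has $\opt(u)-\val(M,u)>\rho(v)-\delta$. Moreover, each $u_a$ can be taken to be a nonnegative combination of the indicators $\one_{G_i}$ minus a constant.
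\end{lemma}

If $n\ge N/\epsilon$, the $N$ least likely states, taken as singletons, form an $\epsilon$-rare family. So the lemma and Proposition~\ref{pro:reverse} imply the second item of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
We may assume $\delta<\rho(v)$. Put $r=\rho(v)-\delta$ and $\eta=\delta/4$. Then $\Gamma(r+3\eta)>v_1$. The integrand of $\Gamma(r+3\eta)$ is bounded, monotone and eventually zero. Hence there is a grid $t_j=j\Delta$, for $0\le j\le J$, with
\[
\Sigma:=\Delta\sum_{j=1}^J\bigl(W(1/t_j)-r-3\eta\bigr)^+>v_1 .
\]
Choose $K$ and an integer $\ell$ so large that
\begin{equation}\label{eq:param}
v_1\Bigl(1+\frac{Jd}{K}\Bigr)<\Sigma,
\qquad
\frac{d}{\eta^2\Delta}\Bigl(\frac J\ell+\frac dK\Bigr)\le\eta .
\end{equation}
Let $N=d^\ell$, and choose $\epsilon\in(0,\eta]$ with $\epsilon\,t_J\le(1-\epsilon)(1-\eta)$. These choices depend only on $v$ and $\delta$. Suppose, for a contradiction, that a menu $M$ has regret at most $r$ on all types of the stated form.

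\medskip\noindent\emph{Step 1: choosing a scale.}
For nonempty $I\subseteq\{1,\dots,N\}$ let
\[
w_I=\frac1{|I|}\sum_{i\in I}\frac{\one_{G_i}}{\mu(G_i)} .
\]
This function is nonnegative and has mean $1$. For $t\ge0$ let $\varphi_s(t)\in[0,1]$ be the average of $h(w_I-t)$ over all $I$ of size $s$.

If $ds\le N$, draw disjoint sets $I_1,\dots,I_d$ of size $s$ uniformly at random. Put $f_a=w_{I_a}$ and $\bar f=\frac1d\sum_af_a$. Then $\bar f=w_I$ for a uniform set $I$ of size $ds$, so convexity of $h$ gives $\varphi_{ds}\le\varphi_s$. The sums $\sum_{j=1}^J(\varphi_s(t_j)-\varphi_{ds}(t_j))$ telescope over $s=d^0,\dots,d^{\ell-1}$ to at most $J$. We can therefore fix $s$ with
\begin{equation}\label{eq:scale}
\varphi_s(t_j)-\varphi_{ds}(t_j)\le J/\ell\qquad\text{for all }1\le j\le J .
\end{equation}
From now on $\EE$ refers to the draw of $I_1,\dots,I_d$ at this scale.

Let $g=(1-\eta)f_1+\eta\bar f=\sum_{a=1}^d\lambda_af_a$. The weights sum to $1$, with $\lambda_1\ge1-\eta$ and $\lambda_a=\eta/d$ for $a\ge2$. Cyclic shifts of $(I_1,\dots,I_d)$ preserve their law, and the $d$ shifted versions of $g$ average to $\bar f$. By convexity,
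\begin{equation}\label{eq:g}
\EE\,h(g-t)\ge\varphi_{ds}(t).
\end{equation}
For $t\in\{t_1,\dots,t_J\}$ put $t'=t/(1-\eta)$, and consider the random type
\[
u_1=K(g-t),\qquad u_a=f_a-t'\quad(2\le a\le d).
\]

\medskip\noindent\emph{Step 2: the informed Sender gets at least $W(1/t)-2\eta$.}
Let $F_a$ be the set of states that lie in exactly one $G_i$, where $i\in I_a$. Let $O$ be the set of states that lie in no $G_i$. These sets are disjoint. Also $\mu(F_a)\le\epsilon$, $\mu(O)\ge1-\epsilon$, and $c_a:=\E[f_a\one_{F_a}]\ge1-\epsilon$.

Let $(m_a)$ attain $W(1/t)$, and put $m_a'=(1-\epsilon)(1-\eta)m_a$. Send the signal $a\ge1$ with the state-dependent probability
\[
\theta_a\one_{F_a}+\kappa_a\one_O,\qquad
\theta_a=\frac{t'm_a'}{c_a},\qquad
\kappa_a=\frac{m_a'-\theta_a\mu(F_a)}{\mu(O)} .
\]
Send one further signal with the remaining probability. This is a valid scheme. Indeed, $\theta_a\le tm_a\le1$; the choice of $\epsilon$ gives $\kappa_a\ge0$; and $\sum_a\kappa_a\le\sum_am'_a/\mu(O)\le1$.

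Signal $a$ has probability $m_a'$. Given this signal, $f_a$ has mean $t'$ and every other $f_b$ has mean $0$. For $a=1$, the mean of $u_1$ is $K(\lambda_1t'-t)\ge0$, and the means of $u_2,\dots,u_d$ are negative. For $a\ge2$, the mean of $u_a$ is $0$, the mean of $u_1$ is $K(\eta t'/d-t)<0$, and the other means are at most $0$. So $a$ is a best response to signal $a$, and
\begin{equation}\label{eq:bench}
\opt(u)\ge(1-\epsilon)(1-\eta)W(1/t)\ge W(1/t)-2\eta .
\end{equation}

\medskip\noindent\emph{Step 3: under the menu, actions $2,\dots,d$ are rarely taken.}
Let $x$ be the outcome that this type chooses. By Observation~\ref{obs:h} he can secure $Kh(g-t)$. The actions $a\ge2$ contribute at most $\sum_a\E f_a=d$ to $U(x)$. Hence
\begin{equation}\label{eq:near}
\E[(g-t)x_1]\ge h(g-t)-d/K .
\end{equation}
For $a\ge2$ we have $x_1+x_a\in Z$, and obedience gives $\E[(f_a-t')x_a]\ge0$. Since $t'-t\ge\eta\Delta$,
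\[
h(f_a-t)\ge\E[(f_a-t)(x_1+x_a)]\ge\E[(f_a-t)x_1]+\eta\Delta\,\E x_a .
\]
Also $h(f_1-t)\ge\E[(f_1-t)x_1]$. Sum these inequalities with weights $\lambda_a$ and use~\eqref{eq:near}:
\[
\sum_{a=1}^d\lambda_ah(f_a-t)\ge h(g-t)-\frac dK+\frac{\eta^2\Delta}{d}\sum_{a\ge2}\E x_a .
\]
The left side has expectation $\varphi_s(t)$. So~\eqref{eq:g}, \eqref{eq:scale} and~\eqref{eq:param} yield
\begin{equation}\label{eq:crowd}
\EE\sum_{a\ge2}\E x_a\le\eta .
\end{equation}

\medskip\noindent\emph{Step 4: a budget for action $1$.}
Let $p_j=\E x_1$ for the type with $t=t_j$. By~\eqref{eq:near},
\[
h(g-t_{j-1})\ge\E[(g-t_j)x_1]+\Delta p_j\ge h(g-t_j)-d/K+\Delta p_j .
\]
Summing over $j$, and using $h(g)\le1$ and $h\ge0$, we get $\Delta\sum_jp_j\le1+Jd/K$.

On the other hand, $\val(M,u)\le v_1p_j+\sum_{a\ge2}\E x_a$ and the regret is at most $r$. With~\eqref{eq:bench} and~\eqref{eq:crowd} this gives $v_1\EE p_j\ge(W(1/t_j)-r-3\eta)^+$. Thus $\Sigma\le v_1(1+Jd/K)$, contradicting~\eqref{eq:param}.
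\end{proof}

\section{Proof of Theorem~\ref{thm:mon}}\label{ap:mon}

\paragraph{First item.}
Again we may assume $v_1>0$. Use the law of $Y$ from Appendix~\ref{ap:upper} with $r=\rho(v)$, and require every $z_y$ to be nondecreasing. These are linear constraints, satisfied by the constant question $y$, so an optimal plan still exists. The case $b=0$ is unchanged, because a top question for a nondecreasing function is nondecreasing.

Suppose $b\ne0$, and let $\bar z=\EE_Yz_Y$, a nondecreasing function. After silence, $b$ is at least as good as action $0$. By association,
\[
0\le\E[u_b(1-\bar z)]\le(1-\EE Y)\,\E u_b .
\]
So $\E u_b\ge0$, and association gives $\E[u_bz_y]\ge y\,\E u_b\ge0$ for every $y$. The plan therefore stays optimal if we set $\alpha(y)=b$ wherever $\alpha(y)=0$. Now action $0$ is never taken, and $V\ge v_1\ge v_1\EE Y=1-r$.

\paragraph{Second item.}
For $d=1$ we have $\rho(v)=1/e$. For the lower bound we show that the two-valued types of~\cite{BTXZ} defeat menus too. Let $\omega$ be a maximal state with $\mu(\omega)\le1/e$. Put $w=\one_{\{\omega\}}/\mu(\omega)$ and $u_1=w-t$, with $t$ uniform on $(0,e)$. These types are monotonic.

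Pooling $\omega$ with other states to a total mass of $\min\{1,1/t\}$ leads to adoption. Hence $\int_0^e\opt\,dt\ge2$. For any menu, Observation~\ref{obs:h} gives $\int_0^e\val\,dt=h(w)-h(w-e)\le1$. So the average regret is at least $1/e$.

\paragraph{Third item.}
Take $N$ and $\epsilon$ from Lemma~\ref{lem:rare}, and put $k_0=N$ and $\epsilon_0=\epsilon/N$. For $i\le N$ let $G_i$ be the event that attribute $i$ is at its top level. By independence and the union bound, this is an $\epsilon$-rare family. Each $\one_{G_i}$ is nondecreasing, so the type given by the lemma is monotonic. \qed

\section{Proof of Theorem~\ref{thm:single}}\label{ap:single}

\subsection{The Upper Bound}

\paragraph{Continuous attributes.}
Let $\mu_i$ be the marginal of attribute $i$. Sender draws independent uniform variables $\xi_i\in(0,1)$ and sets
\[
X_i=\sum_{l<\omega_i}\mu_i(l)+\xi_i\,\mu_i(\omega_i).
\]
Each $X_i$ is uniform on $(0,1)$, and $X=(X_1,\dots,X_k)$ has a density. The vector $X$ is a nondecreasing function of $(\omega,\xi)$, so it is associated. Conversely, $\omega$ is a nondecreasing function of $X$. We therefore treat $X$ as the state, and $f=u_1$ as a nondecreasing function on $(0,1)^k$ with finitely many values. Repeated use of association gives
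\begin{equation}\label{eq:orthant}
\Pr[X\le q]\ge\prod_iq_i,\qquad\Pr[X\ge q]\ge\prod_i(1-q_i)\qquad\text{for all }q\in(0,1)^k .
\end{equation}

\paragraph{The scheme.}
Choose $\gamma_1,\gamma_2\in(0,1)$ so that the upward closed sets
\[
S_1=\Bigl\{q:\prod_iq_i\ge\gamma_1\Bigr\},\qquad
S_2=\Bigl\{q:\prod_i(1-q_i)\le\gamma_2\Bigr\}
\]
have probabilities $\frac12$ and $\frac14$, respectively. Both $-\sum_i\ln X_i$ and $-\sum_i\ln(1-X_i)$ have mean $k$. So Markov's inequality gives $\gamma_1\ge e^{-2k}$ and $\gamma_2\ge e^{-4k}$. By association, $S=S_1\cap S_2$ has probability between $\frac18$ and $\frac14$.

Sender tosses a public fair coin. On heads she reveals the state. On tails she reveals whether $X\in S$.

\paragraph{Its regret.}
If $f(q)\ge0$ for some $q\notin S_2$, then by~\eqref{eq:orthant} full revelation leads to adoption with probability at least $\gamma_2$. The regret is then at most $1-\gamma_2/2$. If $\opt(u)\le1-\gamma_1/2$, the regret is at most $1-\gamma_1/2$. In the remaining case we show that $\E[f\one_S]\ge0$, so that the regret is at most $1-\frac1{16}$. All three bounds are at most $1-\frac12e^{-4k}$.

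Assume, then, that $f^+$ vanishes outside $S_2$, and that some question $z$ has $\E z>1-\gamma_1/2$ and $\E[fz]\ge0$. Let $-c$ be the minimum of $f$ on $S_1$, attained at $q$. If $c\le0$ we are done. Otherwise let $g=\min\{f^-,c\}$, where $f^-=\max\{-f,0\}$. The function $g$ is nonincreasing, equals $f^-$ on $S_1$, and equals $c$ below $q$. By~\eqref{eq:orthant}, $\E g\ge c\gamma_1$. Hence $\E[g(1-z)]\le c\gamma_1/2\le\E g/2$, and so
\[
\tfrac12\E g\le\E[gz]\le\E[f^-z]\le\E[f^+z]\le\E f^+ .
\]
Applying association to $g$ and $\one_S$, and then to $f^+$ and $\one_{S_1}$, we obtain
\[
\E[f^-\one_S]=\E[g\one_S]\le\tfrac14\E g\le\tfrac12\E f^+\le\E[f^+\one_{S_1}]=\E[f^+\one_S].
\]
Thus $\E[f\one_S]\ge0$. \qed

\subsection{The Lower Bound}

Identify vectors in $\{0,1\}^k$ with subsets of $\{1,\dots,k\}$, and let $\beta=1/37$. Let $P$ and $Q$ be the product distributions in which each coordinate equals $1$ with probability $1/3$ and $\beta$, respectively. For sets $T$ and $C$ define
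\[
w_T(\omega)=2^{|T|}\one_{T\subseteq\omega},\qquad B_C=\{\omega:\omega\cap C=\emptyset\}.
\]
The function $w_T$ is nondecreasing and has prior mean $1$. The set $B_C$ is downward closed.

\begin{lemma}\label{lem:entropy}
Let $p$ be any distribution on $\{0,1\}^k$, and let $L(T)=\sum_\omega p(\omega)w_T(\omega)$. Put
\[
\alpha=\Pr_{T\sim P}[L(T)\ge1],\qquad\zeta=\EE_{T\sim P}L(T),\qquad\kappa=\Pr_{C\sim Q}[p(B_C)>0].
\]
Then $\kappa\ge\alpha^2/\zeta>0$.
\end{lemma}

\begin{proof}
Since $L(\emptyset)=1$, both $\alpha$ and $\zeta$ are positive. Write $\kl(a\|b)$ for the relative entropy, in nats, between Bernoulli distributions with means $a$ and $b$. We use the chain rule for relative entropy, Pinsker's inequality $\kl(a\|b)\ge2(a-b)^2$, and the chi-square bound $\kl(a\|b)\le(a-b)^2/(b(1-b))$.

Draw a triple $(T,\omega,C)$ as follows. First draw $T$ from $P$ conditioned on $L(T)\ge1$. Then draw $\omega$ with probability $p(\omega)w_T(\omega)/L(T)$. Finally, independently for each $i$, let $C_i=1$ with probability $3\beta(1-\omega_i)$. All probabilities below refer to this triple. Note that $C$ and $T$ are independent given $\omega$.

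Consider the distribution $\nu(T,\omega)=P(T)w_T(\omega)p(\omega)/\zeta$. Since $P(T)w_T(\omega)=(2/3)^k\one_{T\subseteq\omega}$, under $\nu$ the set $T$ is a uniform subset of $\omega$, conditionally on $\omega$. The law of our pair $(T,\omega)$ is at most $(\zeta/\alpha)\nu$ pointwise, so its relative entropy from $\nu$ is at most $\ln(\zeta/\alpha)$. With $s_i=\Pr[T_i=1\mid\omega,T_{>i}]$, the chain rule and Pinsker's inequality give
\begin{equation}\label{eq:channel}
2\sum_{i=1}^k\EE\bigl[(s_i-\omega_i/2)^2\bigr]\le\ln(\zeta/\alpha).
\end{equation}

We now pass from $T$ to $C$ one coordinate at a time, as in the sum identity of Csisz\'ar and K\"orner~\cite{CK}. Let $D_i$ be the relative entropy of $(C_{\le i},T_{>i})$ from the product distribution with $i$ coordinates of mean $\beta$ and $k-i$ coordinates of mean $1/3$. Then $D_0=\ln(1/\alpha)$. We always have $\omega\in B_C$ and $p(\omega)>0$, so $C$ is supported on a set of $Q$-measure $\kappa$. Hence $\kappa>0$ and $D_k\ge\ln(1/\kappa)$.

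Let $H_i=(C_{<i},T_{>i})$, $q_i=\Pr[\omega_i=1\mid H_i]$ and $\tau_i=\Pr[T_i=1\mid H_i]$. Then $\Pr[C_i=1\mid H_i]=3\beta(1-q_i)$. By the chain rule,
\[
D_i-D_{i-1}=\EE\Bigl[\kl\bigl(3\beta(1-q_i)\,\|\,\beta\bigr)-\kl\bigl(\tau_i\,\|\,\tfrac13\bigr)\Bigr].
\]
Since $\beta/(1-\beta)=1/36$,
\begin{align*}
\kl\bigl(3\beta(1-q_i)\,\|\,\beta\bigr)
&\le\frac{(2-3q_i)^2}{36}=\Bigl(\frac{q_i}2-\frac13\Bigr)^2\\
&\le2\Bigl(\tau_i-\frac13\Bigr)^2+2\Bigl(\tau_i-\frac{q_i}2\Bigr)^2
\le\kl\bigl(\tau_i\,\|\,\tfrac13\bigr)+2\Bigl(\tau_i-\frac{q_i}2\Bigr)^2 .
\end{align*}
Conditional independence of $C$ and $T$ gives $\tau_i-q_i/2=\EE[s_i-\omega_i/2\mid H_i]$. By Jensen's inequality, $D_i-D_{i-1}\le2\EE[(s_i-\omega_i/2)^2]$. Summing over $i$ and using~\eqref{eq:channel},
\[
\ln(1/\kappa)\le D_k\le\ln(1/\alpha)+\ln(\zeta/\alpha). \qedhere
\]
\end{proof}

\begin{proof}[Proof of the second item of Theorem~\ref{thm:single}]
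Fix a signaling scheme and let $N=\lceil e^{k/111}\rceil$. Draw $T\sim P$ and $C^1,\dots,C^N\sim Q$ independently, and let $B=\bigcup_jB_{C^j}$. For $\Lambda>0$ consider the monotonic type
\[
u_1=w_T-1-\Lambda\one_B .
\]
The uniform prior is associated, so $\E[(w_T-1)(1-\one_B)]\ge0$. An informed Sender who reveals whether $\omega\in B$ therefore gets at least $1-\mu(B)$. Averaging over the type,
\[
\EE\,\opt(u)\ge1-N(1-\beta/2)^k\ge1-2e^{k/111-k/74}=1-2e^{-k/222}.
\]

Now fix a posterior $p$, and define $L,\alpha,\zeta,\kappa$ as in Lemma~\ref{lem:entropy}. As $\Lambda\to\infty$, the indicator of adoption at $p$ converges to the indicator that $L(T)\ge1$ and $p(B)=0$. Over the random type, this event has probability
\[
\alpha(1-\kappa)^N\le\frac{\alpha}{\sqrt{N\kappa}}\le\sqrt{\frac{\zeta}{N}} .
\]
Here we used $e^{-x}\le x^{-1/2}$ and the lemma. The quantity $\zeta$ is linear in $p$ and equals $1$ at the prior, so it has mean $1$ over the posteriors of the scheme. By dominated convergence and Jensen's inequality, the average adoption probability tends, as $\Lambda\to\infty$, to at most $N^{-1/2}\le e^{-k/222}$. The regret of the scheme is therefore at least $1-3e^{-k/222}$.
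\end{proof}

\end{document}
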